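# When Is SLOPE Determined by the Influence Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** SLOPE, introduced by Miao, Zhao and Kang, is the derivative of a target estimand with respect to a violation of conditional exchangeability. Their main theorem expresses SLOPE through the influence function when the violation is an exponential tilt, and they leave set-identified sensitivity models open. We characterize all sensitivity models for which such a theorem holds. SLOPE exists for every regular estimand if and only if it exists for expectations and tends to zero along vanishing events. It is then the support function of a weakly compact set, evaluated at the influence function. This gives closed forms under the marginal, Rosenbaum and divergence models. For exponential tilting, we reduce the characterization to explicit tail conditions that are necessary and sufficient. One of them is missing from the original theorem, and we give a design in which SLOPE exists but differs from the published formula.

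## 1 Introduction

### 1.1 Background and Overview

In generalization, an outcome $O$ and covariates $X$ are observed in a source population $P$, and only $X$ is observed in a target population $Q$. Under conditional exchangeability, the target distribution is $Q^0=P_{O\mid X}\times Q_X$. The assumption cannot be tested, so it is useful to know how quickly an estimand $\psi$ moves when it fails.

Miao, Zhao and Kang (2025), hereafter MZK, measure this by SLOPE, the derivative of $\psi(Q^\gamma)$ at $\gamma=0$. Here $Q^\gamma$ tilts $P_{O\mid X}$ by $e^{\gamma O}$ and keeps $Q_X$ fixed. Their main result (Theorem 3) is
$$\mathrm{SLOPE}(\psi)=E\big[\mathrm{IF}\cdot\{O-\mu(X)\}\big],\tag{1}$$
where IF is the influence function of $\psi$, $\mu(X)=E(O\mid X)$, and expectations are under $Q^0$. Their Theorem 4 covers other smooth tilts. Many sensitivity models instead specify a set of distributions for each $\gamma$. For these, MZK define upper and lower SLOPEs, compute them for the mean, and leave other estimands open (their Section 6.2).

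We strengthen (1) in three ways.

1. **All sensitivity models.** Theorem 1 gives a necessary and sufficient condition for an arbitrary model to admit an influence function representation of SLOPE for all regular estimands. The model need not be convex, nested or dominated. The mere existence of these SLOPEs forces the representation.

2. **Exact conditions for (1).** Let $R(X)$ be the conditional sub-exponential norm of $O-\mu(X)$. By Theorem 2, (1) holds for all regular estimands with bounded influence if and only if
$$E|O-\mu(X)|<\infty\quad\text{and}\quad t\,Q_X\{R(X)>t\}\to0\ \text{ as } t\to\infty.$$
The theorem also covers unbounded influence. The second condition can be necessary for the median alone, and Example 1 shows that part (i) of MZK's Theorem 3 is false as stated.

3. **Closed forms.** Theorem 3 answers MZK's open question for four standard models. Under the marginal sensitivity model, for instance, every regular estimand has upper SLOPE $E|\mathrm{IF}-\mathrm{med}(\mathrm{IF}\mid X)|$.

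### 1.2 Prior Works

For particular neighborhoods, first-order worst-case bias has long been written as a norm of the influence function. Bickel (1984) and Rieder (1994) do so for infinitesimal neighborhoods, including conditional ones. Lam (2016) treats Kullback–Leibler balls, and Duchi, Glynn and Namkoong (2021) treat Hadamard differentiable functionals on divergence balls. Gotoh, Kim and Lim (2025) compute the worst-case sensitivity of expected costs and conditional value-at-risk for several uncertainty sets, including likelihood ratio bounds. Ichimura and Newey (2022) and the preprint arXiv:2612.10912 study derivatives along smooth deviations and tilts. Transport perturbations lead instead to the spatial gradient of the influence function (Bartl et al., 2021; Namkoong, 2026).

In causal inference, the closest work is Bonvini et al. (2022). They expand the coefficients of a marginal structural model for small violations under a relaxed density ratio bound. Exact bounds at fixed $\gamma$ are available for means and quantiles (Dorn and Guo, 2023; Asiaee et al., 2026; Wang, 2026).

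These works fix a type of model and derive its sensitivity under sufficient conditions. To our knowledge, the characterizations in Theorems 1 and 2 are new. For expectations, the values in Theorem 3 are known or follow readily from the works above. That theorem contributes their validity for every regular estimand.

Our tools are classical results on weak compactness in $L^1$. Our regularity notion is a sequential form of weak Hadamard differentiability. The test estimand in the proof of Theorem 1 adapts a device for separating notions of differentiability in Banach spaces (Borwein and Fabian, 1993; Bachir, 2017).

### 1.3 Organization of Paper and Notation

Section 2 defines the models and estimands, and Section 3 states the two characterizations. Section 4 treats specific set-identified models, and Section 5 concludes. Proofs are in the Appendix.

All functions and sets are measurable. For a signed measure $H$, we write $H\xi=\int\xi\,dH$. The measure with density $h$ under $Q^0$ is $hQ^0$. Saying that a limit exists means that it is finite. Finite constants, denoted by $C$, may change from line to line.

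## 2 Setup

### 2.1 Sensitivity Models

Fix a finite function $V(o,x)\ge1$ with $EV<\infty$. It limits the growth of influence functions: $V=1$ suits quantiles, and $V=1+|o|$ suits the mean. Let $L_V$ be the Banach space of functions with $\sup|\xi|/V<\infty$. Let $M_V$ be the space of signed measures with $\|H\|=\int V\,d|H|<\infty$.

We write $H_n\rightharpoonup H$ if $H_n\xi\to H\xi$ for every $\xi\in L_V$. A subset of $M_V$ is *weakly compact* if each sequence in it has a subsequence converging in this sense to one of its members.

Estimands are defined on a class $\mathcal P\subset M_V$ of distributions that contains $Q^0$. A *sensitivity model* is any family of nonempty sets $\mathcal Q(\gamma)\subset\mathcal P$, $0<\gamma\le\gamma_0$. It is *dominated* if every member has the form $\ell Q^0$ with $E(\ell\mid X)=1$. Following MZK, let
$$\mathrm{SLOPE}_+(\psi)=\lim_{\gamma\downarrow0}\frac{\sup_{Q\in\mathcal Q(\gamma)}\psi(Q)-\psi(Q^0)}{\gamma},$$
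and define $\mathrm{SLOPE}_-$ with an infimum. We write $S(\xi)$ for the upper SLOPE of the expectation $Q\mapsto Q\xi$. For a point-identified model $\{Q^\gamma:|\gamma|\le\gamma_0\}\subset\mathcal P$, SLOPE denotes the two-sided derivative of $\psi(Q^\gamma)$ at zero.

### 2.2 Regular Estimands

**Definition 1 (Regular Estimand).** An estimand $\psi:\mathcal P\to\mathbb R^p$ is *regular* if there is a mean-zero function IF, with coordinates in $L_V$, such that
$$\frac{\psi(Q^0+t_nH_n)-\psi(Q^0)}{t_n}\to H(\mathrm{IF})$$
whenever $0<t_n\to0$, $Q^0+t_nH_n\in\mathcal P$ and $H_n\rightharpoonup H\in M_V$.

If $\mathcal P$ contains the point contaminations of $Q^0$, then IF is the influence function of Hampel (1974). Expectations of functions in $L_V$ are regular. So are the two types of estimands that MZK consider, under the following conditions.

**Proposition 1 (Two Classes of Regular Estimands).**

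*(i) Let $\psi(Q)\in\Theta$ solve $Qs_\theta=0$ for each $Q\in\mathcal P$, where $\Theta\subset\mathbb R^p$ is a neighborhood of $\theta_0=\psi(Q^0)$ and $\sup_\Theta|s_\theta|\le CV$. Suppose that:*

- *$\theta\mapsto s_\theta(o,x)$ is continuous at $\theta_0$ for $(o,x)$ outside a set that is null under every $Q\in\mathcal P$;*
- *$M(\theta)=Es_\theta$ has a nonsingular derivative $J$ at $\theta_0$;*
- *$|M|$ is bounded away from zero outside each neighborhood of $\theta_0$.*

*Then $\psi$ is regular with $\mathrm{IF}=-J^{-1}s_{\theta_0}$.*

*(ii) Let $\mathcal F$ be a bounded subset of $L_V$ that is totally bounded in $L^1(\nu)$ for every positive $\nu\in M_V$. Suppose $\psi$ is Hadamard differentiable at $Q^0$ for $\|H\|_{\mathcal F}=\sup_{\xi\in\mathcal F}|H\xi|$, tangentially to the limits $H$ in Definition 1. If its derivative is $H\mapsto H(\mathrm{IF})$ for a mean-zero IF with coordinates in $L_V$, then $\psi$ is regular.*

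Part (i) allows discontinuous scores, such as those of quantiles. Part (ii) allows any VC class of indicators (van der Vaart and Wellner, 1996, Section 2.6), and hence Hadamard differentiable functionals of the c.d.f.

For the c.d.f., the integral form of the derivative $\psi'$ is automatic when $\mathrm{IF}(z)=\psi'(\delta_z-Q^0)$ is measurable. Indeed, the Glivenko–Cantelli theorem and the strong law, applied to empirical measures drawn from any $Q$, give $\psi'(Q-Q^0)=Q(\mathrm{IF})$.

## 3 SLOPE and the Influence Function

### 3.1 Arbitrary Sensitivity Models

**Theorem 1 (Characterization of Sensitivity Models).** *For any sensitivity model, the following are equivalent.*

*(a) $\mathrm{SLOPE}_+(\psi)$ exists for every scalar regular estimand.*

*(b) $S(\xi)$ exists for every $\xi\in L_V$, and $S(\pm V1_{B_j})\to0$ whenever the events $B_j$ decrease to $\emptyset$.*

*(c) There is a nonempty, convex, weakly compact set $\mathcal H\subset M_V$ such that every scalar regular estimand satisfies*
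$$\mathrm{SLOPE}_+(\psi)=\max_{H\in\mathcal H}H(\mathrm{IF}),\qquad \mathrm{SLOPE}_-(\psi)=\min_{H\in\mathcal H}H(\mathrm{IF}).\tag{2}$$

*The equivalence persists if (a) is restricted to estimands as in Proposition 1(ii) that are Lipschitz for $\|\cdot\|_{\mathcal F}$. When (a)–(c) hold, so do the following.*

*(i) If the model is dominated, every $H\in\mathcal H$ equals $hQ^0$ for some $h$ with $E(h\mid X)=0$.*

*(ii) Every regular $\psi:\mathcal P\to\mathbb R^p$ satisfies*
$$\sup_{Q\in\mathcal Q(\gamma)}\big|\psi(Q)-\psi(Q^0)-Q(\mathrm{IF})\big|=o(\gamma).\tag{3}$$
*The convex hull of the rescaled identified set $\{[\psi(Q)-\psi(Q^0)]/\gamma:Q\in\mathcal Q(\gamma)\}$ converges in Hausdorff distance to $\{H(\mathrm{IF}):H\in\mathcal H\}$. If each $\mathcal Q(\gamma)$ is convex, the rescaled set itself converges.*

In words, (b) says that the model cannot place a fixed share of its first-order perturbation on a vanishing event. It involves only expectations. Once it is verified, $\mathrm{SLOPE}_+(\psi)=S(\mathrm{IF})$, and the sharp bounds on $\psi$ never have to be computed. Formula (1) is the case in which $\mathcal H$ has the single element $\{O-\mu(X)\}Q^0$.

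**Remark 1 (Regularity Cannot Be Weakened).** Let $\mathcal P$ be convex and fix $\xi\in L_V$. Suppose $\mathrm{SLOPE}_+(\psi)=S(\xi)$ under every model satisfying (b). Take a sequence as in Definition 1, with $t_n$ strictly decreasing without loss of generality. The model $\mathcal Q(\gamma)=\{Q^0+\gamma H_n\}$, $t_{n+1}<\gamma\le t_n$, has $S=H$ and so satisfies (b). Evaluating at $\gamma=t_n$ shows that $\psi$ is regular.

For point-identified models, the second half of (b) is automatic.

**Corollary 1 (Point-Identified Models).** *If the SLOPE of $Q\mapsto Q(V1_A)$ exists for every event $A$, then there is $H\in M_V$ such that $\mathrm{SLOPE}(\psi)=H(\mathrm{IF})$ for every regular $\psi$.*

### 3.2 Exponential Tilting

Let $\varepsilon=O-\mu(X)$. Assume that $\kappa_\gamma(X)=\log E(e^{\gamma\varepsilon}\mid X)$ is almost surely finite for $|\gamma|\le\gamma_0$. The model of MZK is $Q^\gamma=\ell_\gamma Q^0$ with $\ell_\gamma=e^{\gamma\varepsilon-\kappa_\gamma}$, and we assume $Q^\gamma\in\mathcal P$. Define the almost surely finite function
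$$R(X)=\inf\{r>0:E(e^{|\varepsilon|/r}\mid X)\le2\}.$$

**Theorem 2 (Exact Conditions Under Exponential Tilting).** *The following are equivalent.*

*(a) The SLOPE of $Q\mapsto Q(V1_A)$ exists for every event $A$.*

*(b) Both sides of (1) exist and are equal for every regular estimand.*

*(c) The following three conditions hold:*

- *(T1) $E(V|\varepsilon|)<\infty$;*
- *(T2) $t\,E[V1\{R(X)>t\}]\to0$ as $t\to\infty$;*
- *(T3) $E[V\ell_\gamma1\{\gamma\varepsilon>1\}]=o(|\gamma|)$ as $\gamma\to0$.*

*If $V$ depends only on $X$, and in particular if $V=1$, then (T2) implies (T3). If $V=1$ and $E|O|<\infty$, then (T2) holds if and only if the c.d.f. $F^\gamma$ of $O$ under $Q^\gamma$ is differentiable at $\gamma=0$ in the uniform norm.*

Part (ii) of MZK's Theorem 3 assumes that the path $Q^\gamma$ is differentiable. The last statement turns that assumption into an explicit property of the design.

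Conditions (T1)–(T3) hold if $Ee^{c|\varepsilon|}<\infty$ and $EV^q<\infty$ for some $c>0$ and $q>1$. For a conditionally Gaussian outcome, $R$ is proportional to the conditional standard deviation $\sigma(X)$. With $V=1$, the conditions then reduce to $E\sigma(X)<\infty$.

A single familiar estimand can detect the failure of (T2).

**Corollary 2 (Quantiles).** *Let $V=1$ and $E|\varepsilon|<\infty$. Suppose $F^0$ is continuous and has derivative $f^0(m)>0$ at its $\tau$-quantile $m$. Then (T2) implies (1) for the $\tau$-quantile. The converse holds if $\mu(X)$ is bounded and $\delta\le Q^0(O\le m\mid X)\le1-\delta$ for some $\delta>0$.*

**Example 1 (SLOPE Exists but Differs from (1)).** Fix $a\ge1$, and let $P_X=Q_X$ with $Q_X(X>t)=a/t$ for $t\ge a$. Let $O=U+X^2D$, where $U$ is standard normal and independent of $(X,D)$. Given $X$, let $D$ equal each of $\pm1$ with probability $e^{-X}$, and equal $0$ otherwise. Then $\mu(X)=0$, every conditional moment of $O$ is bounded in $X$, and every tilt is well defined. We show in Appendix D that
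$$\mathrm{SLOPE}(E_Q\tanh O)=E(O\tanh O)+a,\qquad \mathrm{SLOPE}(\text{median})=\frac{E|O|+a}{2f^0(0)}.\tag{4}$$

Formula (1) gives these expressions without $a$. The first estimand has the smooth score $\tanh(o)-\theta$, which is bounded in $o$ and satisfies MZK's Condition 1. Part (i) of their Theorem 3 therefore needs an additional hypothesis.

When $a=10$, every conditional distribution is within $10^{-4}$ of the standard normal in total variation. Yet the median's SLOPE is about $13.5$, while (1) gives about $1.00$. The reason is that the tilt sends the strata $X>1/\gamma$, of mass $a\gamma$, almost entirely into the far tail.

## 4 Further Results for Set-Identified Models

### 4.1 Closed Forms

We consider the marginal sensitivity model (Tan, 2006), the density ratio form of Rosenbaum's model (Yadlowsky et al., 2022), and two divergence models in the spirit of Jin, Ren and Zhou (2022). The divergence models require the following condition.

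**Condition D (Divergence).** The function $\phi:[0,\infty)\to[0,\infty]$ is convex, with $\phi(1+u)=u^2/2+o(u^2)$. Let $\phi^\sharp(v)=\sup_{u\ge-1}\{v|u|-\phi(1+u)\}$. There are $t_0>0$ and an integrable $W$ such that $\phi^\sharp(tV)\le t^2W$ for $0<t\le t_0$.

The last requirement holds for any such $\phi$ when $V$ is bounded. It holds for the $\chi^2$ divergence when $EV^2<\infty$, and for the Kullback–Leibler divergence when $Ee^{cV}<\infty$ for some $c>0$.

**Theorem 3 (SLOPE Under Four Models).** *Let $\mathcal Q(\gamma)$ consist of all distributions $\ell Q^0$ with $E(\ell\mid X)=1$ that obey one of the constraints below. Assume Condition D in the last two rows. Then Theorem 1(b) holds, and every scalar regular estimand has $\mathrm{SLOPE}_+=-\mathrm{SLOPE}_-$ as follows.*

| Model | Constraint | $\mathrm{SLOPE}_+$ |
|---|---|---|
| Marginal | $e^{-\gamma}\le\ell\le e^{\gamma}$ | $E\lvert\mathrm{IF}-\mathrm{med}(\mathrm{IF}\mid X)\rvert$ |
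| Rosenbaum | $b(X)\le\ell\le e^\gamma b(X)$ for some $b$ | $\tfrac12E\lvert\mathrm{IF}-E(\mathrm{IF}\mid X)\rvert$ |
| Conditional divergence | $E\{\phi(\ell)\mid X\}\le\gamma^2/2$ | $E\{\mathrm{Var}(\mathrm{IF}\mid X)^{1/2}\}$ |
| Average divergence | $E\phi(\ell)\le\gamma^2/2$ | $\{E\,\mathrm{Var}(\mathrm{IF}\mid X)\}^{1/2}$ |

For the mean, the first row recovers MZK's formula without their continuity assumptions on the conditional c.d.f. and quantile function.

**Example 2 (Quantiles).** Let $F^0$ be as in Corollary 2, and put $p(X)=Q^0(O\le m\mid X)$. The four upper SLOPEs of the quantile $m$ are $1/f^0(m)$ times
$$E\min(p,1-p),\qquad E\{p(1-p)\},\qquad E\sqrt{p(1-p)},\qquad \sqrt{E\{p(1-p)\}}.$$
If $O\sim N(\mu,\sigma^2)$ independently of $X$, exponential tilting gives the mean and the median the same SLOPE, $\sigma^2$. The marginal model gives $\sigma\sqrt{2/\pi}$ for the mean and $\sigma\sqrt{\pi/2}$ for the median, so it favors the mean.

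### 4.2 A Model Without a Representation

**Example 3 (Contamination).** Let $V=1$, and let $O$ be independent of $X$, with a continuous positive density $f^0$ and median $m$. Let $\mathcal P$ consist of all distributions $\ell Q^0$ with $E(\ell\mid X)=1$, and set $\mathcal Q(\gamma)=\{(1-\gamma)Q^0+\gamma G:G\in\mathcal P\}$. For $B_j=\{m<O<m+1/j\}$, we have $S(1_{B_j})\to1$. Thus Theorem 1(b) fails.

The failure is visible in the regular estimand $\psi(Q)=-\mathrm{med}_Q(O)-Q(O\le m)/f^0(m)$, whose influence function is zero. Take $G=Q^0(\cdot\mid m<O\le m+\gamma^2)$. The median then moves by at most $\gamma^2$, while $Q(O\le m)$ falls by $\gamma/2$. So $\psi$ moves at first order, although it has the same influence function as a constant.

## 5 Discussion

The results suggest two checks before designs are compared by SLOPE. For a set-identified model, one should verify Theorem 1(b), after which a single calculation for expectations serves all regular estimands. For exponential tilting, one should examine how the conditional tails vary with $X$, because bounded conditional moments do not justify (1).

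Our results concern populations and are first order. The necessity in Theorem 1 refers to a class of estimands: a particular estimand, such as a bounded expectation, may satisfy $\mathrm{SLOPE}_+=S(\mathrm{IF})$ even when (b) fails. We have not studied estimation of the quantities in Theorem 3.

## Appendix

### A Preliminaries and Proof of Proposition 1

We use three classical facts about a sequence $g_n\in L^1(\nu)$, where $\nu$ is a probability measure. See Albiac and Kalton (2006, Section 5.2) and Bogachev (2007, Theorem 4.5.6).

- **(F1) Dunford–Pettis.** A uniformly integrable sequence has a subsequence that converges weakly in $L^1(\nu)$.
- **(F2) Vitali–Hahn–Saks.** If $\int_Ag_n\,d\nu$ has a finite limit for every $A$, then $(g_n)$ is uniformly integrable and converges weakly.
- **(F3) Subsequence splitting.** A bounded sequence has a subsequence $(g_k)$ and disjoint sets $A_k'$ such that $g_k1_{(A_k')^c}$ is uniformly integrable.

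Any sequence in $M_V$ can be written as $V\,dH_n=g_n\,d\nu$ for a single probability measure $\nu$. Convergence $\rightharpoonup$ is then weak convergence of $g_n$ in $L^1(\nu)$.

**Lemma 1.** *(i) Let $H_n\rightharpoonup H$. Then $\sup_n\|H_n\|<\infty$, and $|H_n|\xi_n\to0$ whenever $0\le\xi_n\le CV$ and $\xi_n\to0$ pointwise. Also, $\|H_n-H\|_{\mathcal F}\to0$ for $\mathcal F$ as in Proposition 1(ii).*

*(ii) Suppose a bounded sequence in $M_V$ has no subsequence that converges in the sense of $\rightharpoonup$. Then there are a subsequence $(H_k)$, a number $\delta>0$ and disjoint events $A_k$ such that, with $B_j=\bigcup_{k\ge j}A_k$,*
$$|H_k(V1_{A_k})|\ge\delta\quad\text{and}\quad|H_k(V1_{B_j})|\ge\delta\qquad\text{for all }k\ge j.\tag{5}$$

*Proof.* (i) By (F2), $(g_n)$ is uniformly integrable, and hence bounded. For $|\xi|\le CV$ and $K>0$,
$$\int|\xi|\,d|H_n|\le K\int\frac{|\xi|}{V}\,d\nu+C\sup_n\int_{|g_n|>K}|g_n|\,d\nu.$$
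The last term tends to zero as $K\to\infty$, so dominated convergence gives the second claim. The same inequality for $H_n-H$ shows that the maps $\xi\mapsto(H_n-H)\xi$ are uniformly equicontinuous on $\mathcal F$ in the metric of $L^1(V^{-1}\nu)$. They tend to zero pointwise on a totally bounded set, and hence uniformly.

(ii) Apply (F3), and put $u_k=g_k1_{(A_k')^c}$. If $\liminf_k\int_{A_k'}|g_k|\,d\nu=0$, then a subsequence of $(g_k)$ is uniformly integrable, and (F1) contradicts the hypothesis. So this integral is eventually at least $4\delta$ for some $\delta>0$.

Choose $A_k\subset A_k'$ on which $g_k$ has constant sign and $|\int_{A_k}g_k\,d\nu|\ge2\delta$. For $k\ge j$, disjointness gives
$$\int_{B_j}g_k\,d\nu=\int_{A_k}g_k\,d\nu+\int_{B_j}u_k\,d\nu.$$
Since $\nu(B_j)\to0$, the last term is at most $\delta$ in absolute value for large $j$, uniformly in $k$. Discarding finitely many indices gives (5). ∎

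*Proof of Proposition 1.* Part (ii) follows from the last claim of Lemma 1(i).

For (i), let $\theta_n=\psi(Q^0+t_nH_n)$. Then $M(\theta_n)=-t_nH_ns_{\theta_n}=O(t_n)$. The separation condition gives $\theta_n\to\theta_0$, and nonsingularity of $J$ then gives $\theta_n-\theta_0=O(t_n)$. The exceptional set for continuity is null under every $|H_n|$, so Lemma 1(i) gives $H_n(s_{\theta_n}-s_{\theta_0})\to0$. Therefore $J(\theta_n-\theta_0)/t_n\to-Hs_{\theta_0}$. ∎

### B Proofs of Theorem 1 and Corollary 1

Clearly (c) implies (a). Both (b) and the restricted form of (a) imply that $S(\xi)$ exists for every $\xi\in L_V$; for the latter, take $\mathcal F=\{\xi\}$. We therefore assume that $S$ exists.

Put $\mathcal H_\gamma=\{(Q-Q^0)/\gamma:Q\in\mathcal Q(\gamma)\}$. The proof runs through the following property.

**(K)** Every sequence $H_n\in\mathcal H_{\gamma_n}$ with $\gamma_n\to0$ has a subsequence that converges in the sense of $\rightharpoonup$.

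**Step 1: Boundedness.** Any such sequence satisfies $\limsup_n|H_n\xi|\le\max\{S(\xi),S(-\xi)\}$ for each $\xi\in L_V$. By the uniform boundedness principle, it is bounded in $M_V$. Hence there is a constant $C$ such that $\|H\|\le C$ for all $H\in\mathcal H_\gamma$ and all small $\gamma$.

**Step 2: Each of (a) and (b) implies (K).** Suppose (K) fails. Lemma 1(ii) gives $H_k=(Q_k-Q^0)/\gamma_k$ satisfying (5), with $Q_k\in\mathcal Q(\gamma_k)$ and $\gamma_k\to0$. Then $B_j\downarrow\emptyset$, but $\max_\pm S(\pm V1_{B_j})\ge\delta$ for all $j$. So (b) fails.

To refute (a), thin the sequence so that $\gamma_k$ decreases and $\gamma_{k+1}/\gamma_k\to0$. The first inequality in (5) is unaffected. Put $c_k=\delta\gamma_k/2$ and $\Delta_k(Q)=|(Q-Q^0)(V1_{A_k})|$, and define
$$\psi^*(Q)=\sup_k\min\big\{(\Delta_k(Q)-c_k)_+,\ c_k\big\}.$$
The class $\mathcal F=\{V1_{A_k}:k\ge1\}$ meets the requirements of Proposition 1(ii), because $\nu(V1_{A_k})\to0$ for every positive $\nu\in M_V$. The estimand $\psi^*$ is $1$-Lipschitz for $\|\cdot\|_{\mathcal F}$, and $\psi^*(Q^0)=0$.

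Let $0<t_n\to0$ and $\|G_n-G\|_{\mathcal F}\to0$, with $G\in M_V$. For fixed $K$, the terms with $k\le K$ in $\psi^*(Q^0+t_nG_n)$ eventually vanish. Thus
$$0\le\limsup_n\frac{\psi^*(Q^0+t_nG_n)}{t_n}\le\sup_{k>K}|G(V1_{A_k})|,$$
and the right side tends to zero as $K\to\infty$. So $\psi^*$ is Hadamard differentiable and regular, with $\mathrm{IF}=0$.

By (5), $\psi^*(Q_k)/\gamma_k\ge\delta/2$. Now let $\gamma_k'=(\gamma_k\gamma_{k+1})^{1/2}$ and $Q\in\mathcal Q(\gamma_k')$. For large $k$ and all $j\le k$, Step 1 gives $\Delta_j(Q)\le C\gamma_k'\le c_j$. Hence $0\le\psi^*(Q)\le c_{k+1}=o(\gamma_k')$. The limit defining $\mathrm{SLOPE}_+(\psi^*)$ does not exist, so even the restricted form of (a) fails.

**Step 3: (K) implies (b).** Let $B_j\downarrow\emptyset$. Suppose that, for one choice of sign, $S(\pm V1_{B_j})>\delta>0$ for infinitely many $j$. For those $j$, choose $\gamma_j<1/j$ and $H_j\in\mathcal H_{\gamma_j}$ with $|H_j(V1_{B_j})|>\delta$. A convergent subsequence contradicts Lemma 1(i). So both upper limits are at most zero. Since $S(\xi)+S(-\xi)\ge0$, both sequences tend to zero.

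**Step 4: (K) implies (3) and (c).** Define the convex set
$$\mathcal H=\{H\in M_V:H\xi\le S(\xi)\text{ for all }\xi\in L_V\}.$$
It is bounded by Step 1 and closed under $\rightharpoonup$. By Step 3, no sequence in $\mathcal H$ can satisfy (5). Lemma 1(ii) therefore shows that $\mathcal H$ is weakly compact.

Every limit in (K) belongs to $\mathcal H$. Applying (K) to a sequence with $H_n\xi\to S(\xi)$ shows that $\mathcal H$ is nonempty and that $S(\xi)=\max_{\mathcal H}H\xi$.

If (3) failed, there would be $H_n\in\mathcal H_{\gamma_n}$ with $\gamma_n\to0$ for which
$$\{\psi(Q^0+\gamma_nH_n)-\psi(Q^0)\}/\gamma_n-H_n(\mathrm{IF})$$
stays away from zero. Along a subsequence with $H_n\rightharpoonup H$, both terms tend to $H(\mathrm{IF})$, a contradiction. So (3) holds. It gives $\mathrm{SLOPE}_\pm(\psi)=\pm S(\pm\mathrm{IF})$, which is (2).

**Step 5: The remaining claims.** In a dominated model, $S(\pm1_A)=0$ whenever $A$ is $Q^0$-null or is determined by $X$. Every $H\in\mathcal H$ vanishes on these events, which proves (i).

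For (ii), the sets $\{H(\mathrm{IF}):H\in\mathcal H_\gamma\}\subset\mathbb R^p$ are uniformly bounded for small $\gamma$. Their support functions converge pointwise to that of $\{H(\mathrm{IF}):H\in\mathcal H\}$. They have a common Lipschitz constant, so the convergence is uniform on the unit sphere. This is Hausdorff convergence of the convex hulls. The sets are themselves convex when $\mathcal Q(\gamma)$ is. By (3), they lie within Hausdorff distance $o(1)$ of the rescaled identified sets. ∎

*Proof of Corollary 1.* By (F2), $(Q^{\gamma_n}-Q^0)/\gamma_n\rightharpoonup H$ for some $H\in M_V$ along every sequence $\gamma_n\to0$. The values $H(V1_A)$ do not depend on the sequence, so neither does $H$. Apply Definition 1 with $t_n=|\gamma_n|$, separately to positive and negative $\gamma_n$. ∎

### C Proofs of Theorem 2 and Corollary 2

**Step 1: Bounds on the normalizing constant.** Let $\Lambda(u)=e^u-1-u$. The power series gives $\Lambda(cu)\le c^2\Lambda(|u|)$ for $|c|\le1$. Since $E(\varepsilon\mid X)=0$,
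$$0\le\kappa_\gamma\le e^{\kappa_\gamma}-1=E\{\Lambda(\gamma\varepsilon)\mid X\}\le\gamma^2R^2\quad\text{on }\{|\gamma|R\le1\}.\tag{6}$$
In particular, $h_\gamma=(\ell_\gamma-1)/\gamma\to\varepsilon$ almost surely.

Conversely, let $K>0$. If $\kappa_\gamma\le K$ and $\kappa_{-\gamma}\le K$, then $E(e^{|\gamma\varepsilon|}\mid X)\le2e^K\le2^{1+2K}$. Jensen's inequality then gives $|\gamma|R\le1+2K$. Therefore
$$E[V1\{\kappa_\gamma>K\}]=o(|\gamma|)\text{ as }\gamma\to0\quad\text{implies (T2).}\tag{7}$$
We also use the bound
$$\ell_\gamma\le e^{1-K}\quad\text{on }\{\kappa_\gamma>K,\ \gamma\varepsilon\le1\}.\tag{8}$$

**Step 2: (a) implies (c).** By (F2), $Vh_{\gamma_n}$ is uniformly integrable under $Q^0$ along every sequence $\gamma_n\to0$. Fatou's lemma gives (T1). Moreover, $E(V|\ell_\gamma-1|1_{B_\gamma})=o(|\gamma|)$ for any events $B_\gamma$ with $Q^0(B_\gamma)\to0$. By (T1),
$$E[V1\{\gamma\varepsilon>1\}]\le|\gamma|\,E[V|\varepsilon|1\{\gamma\varepsilon>1\}]=o(|\gamma|).\tag{9}$$
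Taking $B_\gamma=\{\gamma\varepsilon>1\}$ gives (T3).

Next take $B_\gamma=\{\kappa_\gamma>2,\ \gamma\varepsilon\le1\}$. On this event $|\ell_\gamma-1|\ge1-e^{-1}$ by (8), so $E(V1_{B_\gamma})=o(|\gamma|)$. Together with (9) and (7), this gives (T2).

**Step 3: (c) implies (b).** It suffices to show that $E(V|\ell_\gamma-1-\gamma\varepsilon|)=o(|\gamma|)$. Indeed, this gives $h_\gamma Q^0\rightharpoonup\varepsilon Q^0$, and Definition 1 yields (1).

Let $G_\gamma=\{|\gamma|R\le1,\ \gamma\varepsilon\le1\}$. By (T1), (T2) and (9), we have $E\{V(1+|\gamma\varepsilon|)1_{G_\gamma^c}\}=o(|\gamma|)$. By (T2) and (T3),
$$E(V\ell_\gamma1_{G_\gamma^c})\le E[V\ell_\gamma1\{\gamma\varepsilon>1\}]+e\,E[V1\{|\gamma|R>1\}]=o(|\gamma|).$$

For $u\le1$, we have $0\le\Lambda(u)\le\min(u^2,|u|)$. So on $G_\gamma$, (6) gives
$$|\ell_\gamma-1-\gamma\varepsilon|\le e\gamma^2R^2+\min(\gamma^2\varepsilon^2,|\gamma\varepsilon|).$$
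The second term contributes $o(|\gamma|)$ by (T1) and dominated convergence. For the first, (T2) gives
$$\gamma^2E[VR^21\{|\gamma|R\le1\}]\le\gamma^2\int_0^{1/|\gamma|}2t\,E[V1\{R>t\}]\,dt=o(|\gamma|).$$
Since (b) trivially implies (a), the three statements are equivalent.

**Step 4: The last two statements.** Suppose $V$ depends only on $X$. For $u\ge1$, we have $e^u\le4\Lambda(u)$. Combining this with (6) and $E(\ell_\gamma\mid X)=1$ gives
$$E[\ell_\gamma1\{\gamma\varepsilon>1\}\mid X]\le4\gamma^2R^21\{|\gamma|R\le1\}+1\{|\gamma|R>1\}.$$
So (T2) implies (T3), by the last display of Step 3.

Now let $V=1$ and $E|O|<\infty$, so that (T1) holds. Under (T2), Step 3 gives differentiability of $F^\gamma$ in the uniform norm.

Conversely, suppose $(F^\gamma-F^0)/\gamma$ converges uniformly. Its limit then vanishes at $\pm\infty$. With $c=1/(2|\gamma|)$, it follows that
$$Q^\gamma(|O|>c)\le Q^0(|O|\ge c)+o(|\gamma|)=o(|\gamma|).$$
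By (8) and the integrability of $\mu(X)$,
$$(1-e^{-1})\,Q_X(\kappa_\gamma>2)\le Q^\gamma(\gamma\varepsilon>1)\le Q^\gamma(|O|>c)+Q_X(|\mu|>c)=o(|\gamma|).$$
Now (7) gives (T2). ∎

*The sufficient condition after Theorem 2.* For $ct\ge1$, the event $R>t$ implies $E(e^{c|\varepsilon|}\mid X)\ge2^{ct}$, so $R$ has an exponential tail by Markov's inequality. Also, $\ell_\gamma1\{\gamma\varepsilon>1\}\le\gamma^2\varepsilon^2e^{|\gamma\varepsilon|}$. Hölder's inequality now gives (T1)–(T3).

*Proof of Corollary 2.* Take $\mathcal P=\{Q^\gamma\}$. Proposition 1(i), with $s_\theta=\tau-1\{o\le\theta\}$, shows that the quantile is regular. Sufficiency follows from Theorem 2.

For necessity, let $m_\gamma$ be the $\tau$-quantile under $Q^\gamma$, and put
$$d_\gamma=E[h_\gamma1\{O>m_\gamma\}\mid X],\qquad d_0=E[\varepsilon1\{O>m\}\mid X].$$
Formula (1) says that $(m_\gamma-m)/\gamma\to Ed_0/f^0(m)$. Since $F^\gamma(m_\gamma)=\tau$, it follows that
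$$Ed_\gamma=\{F^0(m_\gamma)-\tau\}/\gamma\to Ed_0.$$

The function $h_\gamma$ is increasing in $O$ and has conditional mean zero. Hence $d_\gamma\ge0$, and the last display then gives $\gamma(m_\gamma-m)\ge0$. Since $R<\infty$ and $Q^0(O=m)=0$, dominated convergence conditional on $X$ gives $d_\gamma\to d_0$ almost surely. By Scheffé's lemma, $d_\gamma\to d_0$ in $L^1$. Thus $E[d_\gamma1\{\kappa_\gamma>K\}]\to0$ for every $K>0$.

Choose $K$ with $e^{1-K}\le\delta/2$. On $\{\kappa_\gamma>K\}$, (8) gives $Q^\gamma(\gamma\varepsilon>1\mid X)\ge1-\delta/2$. Because $\mu$ is bounded, $\gamma\varepsilon>1$ implies $\gamma(O-m_\gamma)>0$ for small $|\gamma|$. Under $Q^0$, the latter event has conditional probability at most $1-\delta$, since $\gamma(m_\gamma-m)\ge0$.

Therefore $|\gamma|d_\gamma\ge\delta/2$ almost surely on $\{\kappa_\gamma>K\}$. It follows that $Q_X(\kappa_\gamma>K)=o(|\gamma|)$, and (7) gives (T2). ∎

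### D Proof of Equation (4)

Under $Q^\gamma$, the variable $U$ is $N(\gamma,1)$ and independent of $(X,D)$. Given $X$, the probabilities of $D=0$ and $D=\pm1$ are proportional to $1-2e^{-X}$ and $e^{-X\pm\gamma X^2}$. Their normalizing constant is at least one.

Let $\xi(o)$ be odd, with $|\xi|\le1$ and $\xi(o)\to1$ as $o\to\infty$. Then $E(\xi\mid X)=0$. Fix $\eta\in(0,1)$, let $\gamma\downarrow0$, and split $Q^\gamma\xi/\gamma$ into three regions.

1. **The region $\gamma X\le1-\eta$.** For $0\le t\le\gamma\le1$, the $t$-derivative of $E_{Q^t}(\xi\mid X)$ is $\mathrm{Cov}_{Q^t}(\xi,O\mid X)$. Its absolute value is at most $2E_{Q^t}(|O|\mid X)\le4+4X^2e^{-\eta X}$, which is bounded. By dominated convergence, this region contributes $E(O\xi)+o(1)$.

2. **The region $1-\eta<\gamma X\le1+\eta$.** For small $\gamma$, it has probability $2a\eta\gamma/(1-\eta^2)$. It contributes at most $2a\eta/(1-\eta^2)$ in absolute value.

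3. **The region $\gamma X>1+\eta$.** Here $Q^\gamma(D\ne1\mid X)\le e^{X-\gamma X^2}\le e^{-\eta/\gamma}$. So $E_{Q^\gamma}(\xi\mid X)\to1$ uniformly on the region, which contributes $a/(1+\eta)+o(1)$.

Letting $\eta\downarrow0$ gives $Q^\gamma\xi/\gamma\to E(O\xi)+a$. The limit is two-sided because $Q^\gamma\xi$ is odd in $\gamma$. Taking $\xi=\tanh$ proves the first identity.

Taking $\xi=\mathrm{sign}$ gives $\{1/2-F^\gamma(0)\}/\gamma\to(E|O|+a)/2$. The density of $O$ under $Q^\gamma$ is the $N(\gamma,1)$ density convolved with the law of $X^2D$, and that law converges in total variation as $\gamma\to0$. So these densities converge uniformly to the continuous positive density $f^0$. The median $m_\gamma$ therefore tends to zero and satisfies $1/2-F^\gamma(0)=m_\gamma\{f^0(0)+o(1)\}$. This proves the second identity. ∎

### E Proof of Theorem 3

Fix $\xi\in L_V$, and write $\xi^\circ=\xi-E(\xi\mid X)$ and $h=(\ell-1)/\gamma$. We show that $S(\xi)$ is the tabulated expression with $\xi$ in place of IF.

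This suffices. Each expression is even in $\xi$. At $\xi=V1_B$, it is at most $E(V1_B)$ in the first two rows. In the last two rows it is at most $\{E(V^21_B)\}^{1/2}$, and we show below that $EV^2<\infty$. Thus Theorem 1(b) holds, and (2) gives the result.

**Marginal model.** Let $m(X)$ be a conditional median of $\xi$. It is integrable because $|m|\le2E(|\xi|\mid X)$. Every feasible $\ell$ satisfies
$$E\{\xi(\ell-1)\}=E\{(\xi-m)(\ell-1)\}\le(e^\gamma-1)E|\xi-m|.$$
Since $m$ is a median, there is $c(X)\in[-1,1]$ such that $u=\mathrm{sign}(\xi-m)+c(X)1\{\xi=m\}$ has conditional mean zero. Then $\ell=1+(1-e^{-\gamma})u$ is feasible and attains $(1-e^{-\gamma})E|\xi-m|$. Hence $S(\xi)=E|\xi-m|$.

**Rosenbaum model.** A feasible $\ell$ has $b\le1$. Therefore
$$E\{\xi(\ell-1)\}=E\{\xi^\circ(\ell-b)\}\le(e^\gamma-1)E\xi^\circ_+.$$
The ratio $\ell=(1+\gamma1\{\xi^\circ>0\})/\{1+\gamma Q^0(\xi^\circ>0\mid X)\}$ is feasible and attains at least $\gamma E\xi^\circ_+/(1+\gamma)$. Hence $S(\xi)=E\xi^\circ_+=E|\xi^\circ|/2$.

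**Divergence models.** By convexity, $\phi(1+u)/|u|$ is bounded away from zero outside each neighborhood of $u=0$. As $v\downarrow0$, the supremum defining $\phi^\sharp(v)$ is thus confined to such a neighborhood, and $\phi^\sharp(v)=v^2/2+o(v^2)$. Condition D then gives $W\ge V^2/2$, so $EV^2<\infty$.

We use the inequality $v|\ell-1|\le\phi(\ell)+\phi^\sharp(v)$. Take $v=\lambda\gamma V$ with $0<\lambda\gamma\le t_0$. For every feasible $\ell$ and every event $B$,
$$E(V|h|1_B)\le\frac1{2\lambda}+\lambda E(W1_B).$$
In particular, the models lie in $M_V$, and
$$\limsup_{\gamma\downarrow0}\ \sup_\ell E(V|h|1_B)\le\{2E(W1_B)\}^{1/2}.$$
With $B=\{|\xi|>k\}$, this bound shows that the error from truncating $\xi$ at $\pm k$ vanishes as $k\to\infty$. The tabulated expressions are continuous in $L^2(Q^0)$, so we may assume that $\xi$ is bounded.

Consider the conditional model. Let $\sigma=\mathrm{Var}(\xi\mid X)^{1/2}$, fix $\eta>0$, and put $u=\xi^\circ/(\sigma+\eta)$. Then $u$ is bounded and $E(u^2\mid X)\le1$. Taking $v=\gamma|u|$ gives $E(uh\mid X)\le1+o(1)$, uniformly in $X$ and in feasible $\ell$. Hence
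$$E(\xi h)=E\{(\sigma+\eta)E(uh\mid X)\}\le\{1+o(1)\}(E\sigma+\eta).$$
Conversely, for $c\in(0,1)$, the ratio $\ell=1+c\gamma u$ is feasible for small $\gamma$. It gives
$$E(\xi h)=cE\{\sigma^2/(\sigma+\eta)\}\ge c(E\sigma-\eta).$$
Letting $c\uparrow1$ and $\eta\downarrow0$ yields $S(\xi)=E\sigma$.

For the average model, use the constant $\sigma=\{E\,\mathrm{Var}(\xi\mid X)\}^{1/2}$, and replace $E(u^2\mid X)$ and $E(uh\mid X)$ by $Eu^2$ and $E(uh)$. The same argument yields $S(\xi)=\sigma$. ∎

## References

- Albiac, F. and Kalton, N. J. (2006). *Topics in Banach Space Theory*. Springer.
- Asiaee, A., Pal, S., Beck, C. and Huling, J. D. (2026). Sharp bounds for treatment effect generalization under outcome distribution shift. arXiv:2602.09595.
- Bachir, M. (2017). Limited operators and differentiability. *North-Western European Journal of Mathematics* 3.
- Bartl, D., Drapeau, S., Obłój, J. and Wiesel, J. (2021). Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proceedings of the Royal Society A* 477.
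- Bickel, P. J. (1984). Robust regression based on infinitesimal neighbourhoods. *Annals of Statistics* 12.
- Bogachev, V. I. (2007). *Measure Theory*, Volume I. Springer.
- Bonvini, M., Kennedy, E. H., Ventura, V. and Wasserman, L. (2022). Sensitivity analysis for marginal structural models. arXiv:2210.04681.
- Borwein, J. M. and Fabian, M. (1993). On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability. *Canadian Journal of Mathematics* 45.
- Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association* 118.
- Duchi, J. C., Glynn, P. W. and Namkoong, H. (2021). Statistics of robust optimization: a generalized empirical likelihood approach. *Mathematics of Operations Research* 46.
- Gotoh, J., Kim, M. J. and Lim, A. E. B. (2025). Robustness measures in distributionally robust optimization. arXiv:2507.11350.
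- Hampel, F. R. (1974). The influence curve and its role in robust estimation. *Journal of the American Statistical Association* 69.
- Ichimura, H. and Newey, W. K. (2022). The influence function of semiparametric estimators. *Quantitative Economics* 13.
- Jin, Y., Ren, Z. and Zhou, Z. (2022). Sensitivity analysis under the $f$-sensitivity models: a distributional robustness perspective. arXiv:2203.04373.
- Lam, H. (2016). Robust sensitivity analysis for stochastic systems. *Mathematics of Operations Research* 41.
- Miao, X., Zhao, J. and Kang, H. (2025). SLOPE and designing robust studies for generalization. arXiv:2510.01577.
- Namkoong, H. (2026). Local sensitivity under transport restrictions. arXiv:2606.04276.
- *Population robustness and uncertainty quantification under local tilts* (2026). arXiv:2612.10912.
- Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer.
- Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association* 101.
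- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wang, P. (2026). Nested sensitivity envelopes for transported quantile treatment effects. arXiv:2605.09264.
- Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J. and Tian, L. (2022). Bounds on the conditional and average treatment effect with unobserved confounding factors. *Annals of Statistics* 50.
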